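# The price of learning the kernel in multi-kernel regularized classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-kernel regularization selects a kernel and a classifier from the same sample. Its regularization error is that of the best kernel available, but the usual sample error bounds depend on the capacity of the whole family. We show that a scheme with a log-determinant penalty attains both errors of the best kernel, up to one logarithm. For convex combinations of $p$ arbitrary kernels, the complexity $\Gamma$ of the best combination is replaced by $\Gamma\log(e+p/\Gamma)$, and no algorithm can reduce the order of this term. The bound holds for every distribution and every normalized classifying loss. It needs no sparsity, no incoherence and no capacity condition on the other kernels. It also covers infinite families, such as all mixtures of Gaussian kernels with arbitrary covariances. The proof starts from an exact representation: the ridge smoothers of all combinations lie in the convex hull of one fixed set of matrices, at most $\binom{p+s-1}{s}$ of which have trace $s$.

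*Keywords:* Learning the kernel; Multi-kernel regularization; Oracle inequality; Log-determinant; Sample error

## 1. Introduction

We study binary classifiers whose kernel is chosen from the data, in the setting of Wu, Ying and Zhou [20]. Let $X$ be a compact metric space and $\rho$ a probability distribution on $Z=X\times\{1,-1\}$. A sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from $\rho$, and $\mathbf x=(x_i)_{i=1}^m$.

**Definition 1** ([20]). A *normalized classifying loss* is a convex function $\phi:\mathbb R\to\mathbb R_+$ with $\phi'(0)<0$ whose smallest zero is $1$.

The hinge loss $(1-t)_+$ and the least-square loss $(1-t)^2$ are examples. Put
$$\mathcal E(f)=\int_Z\phi(yf(x))\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m\phi(y_if(x_i)).$$
Let $f_\rho^\phi$ be a minimizer of $\mathcal E$ with values in $[-1,1]$, which exists by [20, Theorem 3]. Let $\pi(f)$ be the truncation of $f$ to $[-1,1]$, and set
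$$\ell_f(z)=\phi(y\pi(f)(x))-\phi(yf_\rho^\phi(x)).$$
We estimate $\mathbb E\ell_f=\mathcal E(\pi(f))-\mathcal E(f_\rho^\phi)$. The excess misclassification error of $\operatorname{sgn}(f)$ is at most $\mathbb E\ell_f$ for the hinge loss and at most $(\mathbb E\ell_f)^{1/2}$ for the least-square loss. Fix $\tau\in[0,1]$ and $c_\tau>0$ such that
$$\mathbb E\ell_f^2\le c_\tau(\mathbb E\ell_f)^\tau\qquad\text{for all } f.\tag{1.1}$$
One can always take $\tau=0$. The least-square loss allows $\tau=1$ and $c_\tau=16$. The hinge loss allows $\tau=\zeta/(\zeta+1)$ under a Tsybakov noise condition with exponent $\zeta$ [20, Section 5.1].

Let $\Sigma$ be a set of Mercer kernels on $X$ with $K(x,x)\le1$, and let $(\mathcal H_K,\|\cdot\|_K)$ be their reproducing kernel Hilbert spaces. The scheme of [20] minimizes $\mathcal E_{\mathbf z}(f)+\lambda\|f\|_K^2$ over $K\in\Sigma$ and $f\in\mathcal H_K$. Its regularization error is that of the best kernel. Its sample error, however, is bounded through the covering numbers of the union of all the unit balls, so one rough kernel in $\Sigma$ spoils the estimate. The capacity condition of [20] already fails for the Gaussian kernels of all widths.

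We ask whether both errors can be those of the best kernel. The complexity of a single kernel is measured as follows.

**Definition 2.** For $\lambda>0$ and $K[\mathbf x]=(K(x_i,x_j))_{i,j=1}^m$, let
$$\Gamma_{\mathbf x}(K,\lambda)=\log\det\Big(I+\frac{K[\mathbf x]}{m\lambda}\Big),\qquad \Gamma_m(K,\lambda)=\mathbb E\,\Gamma_{\mathbf x}(K,\lambda).$$

This is the complexity term in the marginal likelihood of a Gaussian process [13]. If $\mu_i$ are the eigenvalues of the integral operator of $K$ on $L^2_{\rho_X}$, concavity of $\log\det$ gives the known bound [15]
$$\Gamma_m(K,\lambda)\le\sum_i\log(1+\mu_i/\lambda).\tag{1.2}$$

The family $\Sigma$ will enter only through one integer.

**Definition 3.** Let $p\ge2$. We call $\Sigma$ *$p$-generated* (at sample size $m$) if for every $\bar{\mathbf x}\in X^{2m}$ there are $p$ positive semidefinite matrices with diagonal entries at most $1$ such that every $K[\bar{\mathbf x}]$, $K\in\Sigma$, is entrywise within $1/(4m^2)$ of a convex combination of them.

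The convex hull of any $p$ kernels is $p$-generated. Section 5 gives infinite-dimensional families with $\log p=O(\log m)$. Put
$$\Psi(N)=\Psi_p(N)=N\log\Big(e+\frac pN\Big),\qquad \lambda_0=\frac{300\log p}{m}.$$
For $0<a\le1$, let $f_{\mathbf z}$ be the function in a (measurably chosen) triple $(K,\lambda,f)$ that comes within $1/m$ of
$$\inf_{K\in\Sigma,\ \lambda\ge\lambda_0}\ \inf_{f\in\mathcal H_K}\left\{\mathcal E_{\mathbf z}(f)+C_\phi\,a\lambda\|f\|_K^2+C_\phi\frac{\Psi(1+\Gamma_{\mathbf x}(K,\lambda))}{am}\right\}.\tag{1.3}$$
Here $C_\phi\ge1$ is the constant of Theorem 4 below, which depends only on $\phi$. The inner problem is ordinary Tikhonov regularization. The outer problem selects both the kernel and the regularization parameter.

**Theorem 1.** *Let $\phi$ be a normalized classifying loss and let $\Sigma$ be $p$-generated. Assume (1.1) and $2ac_\tau<1$. Then*
$$\mathbb E\,\mathcal E(\pi(f_{\mathbf z}))-\mathcal E(f_\rho^\phi)\le 2\inf_{\substack{K\in\Sigma,\ \lambda\ge\lambda_0\\ f\in\mathcal H_K}}\left\{\mathcal E(f)-\mathcal E(f_\rho^\phi)+C_\phi a\lambda\|f\|_K^2+3C_\phi\frac{\Psi(1+\Gamma_m(K,\lambda))}{am}\right\}+(2ac_\tau)^{\frac1{1-\tau}},$$
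*where the last term is $0$ if $\tau=1$.*

When $\tau=1$, the number $a$ is a constant and nothing remains to be tuned. For $N\ge1$ we have
$$N\le\Psi(N)\le\min\{N+p,\ N\log(e+p)\}.$$
So if the best combination has complexity at least $p$, not knowing it costs a constant factor. In every case it costs a factor $O(\log p)$. The next theorem shows that $\Psi$ has the right order for all $p$ and $N$, however large a constant is allowed in front of the norm term.

**Theorem 2.** *Let $\phi$ be the least-square loss, $A\ge1$, and let $p\ge2$, $N\ge1$, $m\ge8400AN^2\log p$ be integers. There are a finite set $X$, a convex hull $\Sigma$ of $p$ kernels, a number $\lambda\ge\lambda_0$ and a finite family of distributions with the following properties.*

(a) *Each $\rho$ in the family has a kernel $K_\rho\in\Sigma$ with $f_\rho^\phi\in\mathcal H_{K_\rho}$ and $\Gamma_m(K_\rho,\lambda)\le N\log(1+28A)$.*

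(b) *For every algorithm $\mathbf z\mapsto\hat f$, some $\rho$ in the family satisfies*
$$\mathbb E\,\mathcal E(\hat f)-\mathcal E(f_\rho^\phi)\ge A\lambda\|f_\rho^\phi\|_{K_\rho}^2+\frac{\Psi(N)}{168\,m}.$$

Earlier bounds for learning the kernel are mainly of three kinds.

- The Rademacher and pseudo-dimension bounds [6,16,21,22] allow large families, and the dependence on $p$ in [6] is logarithmic. They do not use the spectrum of the kernel, and their uniform deviations are no smaller than order $m^{-1/2}$.
- The fast rates in [8,20] use the covering numbers of the union of the spaces.
- The fast rates for finitely many kernels in [9,10,18] use near-orthogonality of the spaces. Suzuki [17] removed this assumption for a Bayesian regression estimator. The sparse bounds in [10,17,18] charge separately for each active kernel.

Theorem 1 charges only for the spectrum of the combined kernel, which may have infinitely many overlapping components. To our knowledge, no such bound with a logarithmic dependence on $p$ was available, even for the least-square loss. A penalty of the shape $N\log(p/N)$ is familiar from variable selection [4], where $N$ counts variables.

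Section 2 proves the representation behind the result. Section 3 reduces Theorem 1 to a uniform sample error bound. Section 4 contains the capacity estimates. Section 5 derives learning rates and proves the uniform bound. Theorem 2 is proved in the Appendix.

Throughout, $C,C_1,C_2,\dots$ are absolute constants unless stated otherwise. The function $\Psi$ is increasing and concave with $\Psi(0+)=0$. Hence it is subadditive, and $\Psi(cN)\le c\Psi(N)$ for $c\ge1$.

## 2. Regularization with a cone of kernel matrices

Fix positive semidefinite $n\times n$ matrices $K_1,\dots,K_p$, and write $K_\theta=\sum_j\theta_jK_j$ for $\theta\in\mathbb R_+^p$. For a matrix $K\succeq0$, put
$$\Gamma(K)=\log\det(I+K),\qquad S(K)=K(I+K)^{-1}.$$
The matrix $S(K)$ is the ridge smoother, and $\operatorname{tr}S(K)\le\Gamma(K)$. For $M\succ0$,
$$\log(1+\operatorname{tr}M^{-1}K)\le\log\det(M+K)-\log\det M\le\operatorname{tr}M^{-1}K.\tag{2.1}$$
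The middle expression equals $\Gamma(K^{1/2}M^{-1}K^{1/2})$, so it decreases as $M$ increases. The function $\Gamma$ is increasing, concave and subadditive.

For $f\in\mathbb R^n$ let $|f|$ be the Euclidean norm and $\|f\|_K^2=\inf\{c\ge0:ff^\top\preceq cK\}$. This equals $\alpha^\top K\alpha$ if $f=K\alpha$, and it is infinite outside the range of $K$. The Cauchy–Schwarz inequality and diagonalization give
$$\|f+g\|_{K+K'}^2\le\|f\|_K^2+\|g\|_{K'}^2,\qquad \|f\|_{S(K)}^2=\|f\|_K^2+|f|^2.\tag{2.2}$$
Restricting to a subset of the coordinates increases neither $\|f\|_K$ nor $\Gamma(K)$.

The matrices $K_j$ need not commute, and $S(K_\theta)$ is nonlinear in $\theta$. Nevertheless, all the smoothers are averages of one fixed system. For $k\in\mathbb Z_+^p$, write $|k|_1=\sum_jk_j$.

**Theorem 3.** *There are a finite set $\mathcal K\subset\mathbb Z_+^p$ and matrices $A_k$, $k\in\mathcal K$, with $0\preceq A_k\preceq I$ and $\operatorname{tr}A_k=|k|_1$, such that for every $\theta\in\mathbb R_+^p$,*
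$$S(K_\theta)=\sum_{k\in\mathcal K}w_\theta(k)A_k$$
*for some probability vector $w_\theta$. The matrices $A_k$ do not depend on $\theta$.*

**Proof.** Write $K_j=\sum_{i\in I_j}v_iv_i^\top$ with disjoint finite index sets $I_j$. For $T\subset\bigcup_jI_j$, let $G_T$ be the Gram determinant of $(v_i)_{i\in T}$, with $G_\emptyset=1$. Let $P_T$ be the orthogonal projection onto the span of these vectors, and let $k(T)=(\#(T\cap I_j))_{j=1}^p$. Expansion in principal minors gives
$$\det(I+K_\theta)=\sum_T\theta^{k(T)}G_T.$$
Adjoin one more vector $y$ with weight $1$. Adding $y$ to $T$ multiplies the Gram determinant by $y^\top(I-P_T)y$. Therefore
$$\det(I+K_\theta+yy^\top)-\det(I+K_\theta)=\sum_T\theta^{k(T)}G_T\,y^\top(I-P_T)y.$$
The left side equals $\det(I+K_\theta)\,y^\top(I+K_\theta)^{-1}y$. Since $y$ is arbitrary,
$$S(K_\theta)=\frac1{\det(I+K_\theta)}\sum_T\theta^{k(T)}G_TP_T.\tag{2.3}$$
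Set $c_k=\sum_{k(T)=k}G_T$ and $\mathcal K=\{k:c_k>0\}$, and define
$$A_k=\frac1{c_k}\sum_{k(T)=k}G_TP_T,\qquad w_\theta(k)=\frac{\theta^kc_k}{\det(I+K_\theta)}.$$
If $G_T>0$, then $\operatorname{tr}P_T=\#T$. All the claims follow. □

Formula (2.3) is the known expression for the expected projection under a determinantal point process [7]. The additional point is that, given the counts $k(T)$, the law of $T$ does not depend on $\theta$. A supremum over $\theta$ then becomes a union bound over counts.

Let $\varepsilon$ denote a vector of independent Rademacher signs.

**Proposition 1.** *For every $N>0$,*
$$\mathbb E\sup\{\varepsilon^\top S(K_\theta)\varepsilon:\ \operatorname{tr}S(K_\theta)\le N\}\le10\,\Psi(N).$$

**Proof.** Let $0\preceq A\preceq I$ and let $g$ be a standard Gaussian vector. Then
$$\mathbb Ee^{\varepsilon^\top A\varepsilon/4}=\mathbb Ee^{\langle A^{1/2}g,\varepsilon\rangle/\sqrt2}\le\mathbb Ee^{g^\top Ag/4}=\det(I-A/2)^{-1/2}\le e^{\operatorname{tr}A/2}.$$
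Put $q=N/(N+p)$ and
$$V=\log\sum_{k\in\mathcal K}q^{|k|_1}\exp\Big(\tfrac14\varepsilon^\top A_k\varepsilon-\tfrac12|k|_1\Big).$$
By Jensen's inequality, $\mathbb EV\le-p\log(1-q)\le N$. For every $k$,
$$\varepsilon^\top A_k\varepsilon\le4V+|k|_1\big(2+4\log(1+p/N)\big).$$
Average this with the weights $w_\theta$, and use $\sum_kw_\theta(k)|k|_1=\operatorname{tr}S(K_\theta)\le N$. The expected supremum is at most $6N+4N\log(1+p/N)\le10\Psi(N)$. □

## 3. Error analysis: reduction to a uniform bound

Our main estimate bounds the sample error of a function by the empirical log-determinant of its own kernel.

**Theorem 4.** *For each normalized classifying loss $\phi$ there is $C_\phi\ge1$ with the following property. Let $\Sigma$ be $p$-generated, $0<a\le1$ and $t>0$. For every $\rho$, with confidence $1-e^{-t}$,*
$$\mathbb E\ell_f-\frac1m\sum_{i=1}^m\ell_f(z_i)\le a\,\mathbb E\ell_f^2+C_\phi a\lambda\|f\|_K^2+C_\phi\frac{\Psi(1+\Gamma_{\mathbf x}(K,\lambda))+t}{am}\tag{3.1}$$
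*holds simultaneously for all $K\in\Sigma$, $\lambda\ge\lambda_0$ and $f\in\mathcal H_K$.*

Because it is uniform, (3.1) applies to a kernel selected by any method, including the scheme of [20] and marginal likelihood. Its proof is given in Section 5.3.

**Proof of Theorem 1.** Let $W$ be the least $t\ge0$ for which (3.1) holds for all triples. Theorem 4 gives $\mathbb EW\le1$. Write $\Delta=\mathcal E(\pi(f_{\mathbf z}))-\mathcal E(f_\rho^\phi)$.

Truncation does not increase the loss, so $\mathcal E_{\mathbf z}(\pi(f_{\mathbf z}))\le\mathcal E_{\mathbf z}(f_{\mathbf z})$. Apply (3.1) and (1.1) to the triple selected by (1.3), and compare it with any fixed triple $(K,\lambda,f)$. This gives
$$\Delta\le ac_\tau\Delta^\tau+\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f_\rho^\phi)+C_\phi a\lambda\|f\|_K^2+C_\phi\frac{\Psi(1+\Gamma_{\mathbf x}(K,\lambda))+W}{am}+\frac1m.$$
Distinguishing whether or not $\Delta^{1-\tau}\ge2ac_\tau$, we find
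$$ac_\tau\Delta^\tau\le\tfrac12\Delta+\tfrac12(2ac_\tau)^{1/(1-\tau)}.$$
Now take expectations, and use the concavity of $\Psi$ and the bound $\Psi(1+\Gamma_m)\ge1$. □

## 4. Estimating the capacity of the cone

We return to the matrices of Section 2. Zero matrices among the $K_j$ play no role and are ignored.

Given $\eta\in\mathbb R_+^p$, put $M=I+K_\eta$. An *elementary step* in direction $j$ adds $1/\operatorname{tr}(M^{-1}K_j)$ to $\eta_j$. By (2.1),
$$\text{an elementary step increases }\Gamma(K_\eta)\text{ by an amount in }[\log2,1].\tag{4.1}$$
Building a sparse combination by such steps is in the spirit of spectral sparsification [3] and ridge leverage sampling [1].

### 4.1. Covering at a single scale

Define
$$F(N)=\{f\in\mathbb R^n:\ \|f\|_{K_\theta}\le1\text{ for some }\theta\text{ with }\Gamma(K_\theta)\le N\}.$$

**Proposition 2.** *For $N\ge1$ there are a finite set $F_0$ and a set $D$ with $F(N)\subset F_0+D$ and*
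$$\log\#F_0\le C_1\Psi(N),\qquad\sup_{g\in D}|g|\le6,\qquad\mathbb E\sup_{g\in D}\langle\varepsilon,g\rangle\le32\sqrt{\Psi(N)}.$$

**Proof.** Let $f=K\alpha$, where $K=K_\theta$, $\Gamma(K)\le N$ and $\alpha^\top K\alpha\le1$.

*Step 1: remove the large eigenvalues.* Start from $\eta=0$, and write $M=I+K_\eta$. Suppose that $\operatorname{tr}(M^{-1}K)>2N$. Since $\operatorname{tr}((I+K)^{-1}K)\le N$, some $j$ satisfies
$$\operatorname{tr}(M^{-1}K_j)>2\operatorname{tr}((I+K)^{-1}K_j).$$
Take an elementary step in this direction. By (2.1) and $M+K\succeq I+K$, it increases $\Gamma(K_\eta+K)$ by at most $1/2$. So the difference $\Gamma(K_\eta+K)-\Gamma(K_\eta)$ drops by at least $\log2-1/2>1/6$.

This difference starts at $\Gamma(K)\le N$ and stays nonnegative. After at most $6N$ steps we therefore have
$$\#\operatorname{supp}\eta\le6N,\qquad\Gamma(K_\eta)\le6N,\qquad\operatorname{tr}(M^{-1}K)\le2N.$$

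*Step 2: sample the remainder.* We use Maurey's method [12]. For $\theta_j>0$, let $\delta_j$ be independent Bernoulli variables with means $q_j=\min\{1,\theta_j\operatorname{tr}(M^{-1}K_j)\}$. Put $K'=\sum_j\delta_j\theta_jK_j/q_j$, so that $\mathbb EK'=K$. By (2.2),
$$\|f\|_{M+K'}^2\le\alpha^\top K'\alpha+\alpha^\top(K-K')M^{-1}(K-K')\alpha.$$
Since $K_jM^{-1}K_j\preceq\operatorname{tr}(M^{-1}K_j)K_j$, the last term has expectation
$$\sum_j(q_j^{-1}-1)\theta_j^2\,\alpha^\top K_jM^{-1}K_j\alpha\le\sum_j\theta_j\alpha^\top K_j\alpha\le1.$$
Thus $\|f\|_{M+K'}^2$ has mean at most $2$, and $\sum_j\delta_j+\operatorname{tr}(M^{-1}K')$ has mean at most $4N$. For some outcome these two quantities are at most $4$ and $8N$. Write $K_\eta+K'=K_\xi$ for that outcome. Then
$$\#\operatorname{supp}\xi\le14N,\qquad\Gamma(K_\xi)\le14N,\qquad\|f\|_{I+K_\xi}\le2.$$

*Step 3: round the weights.* Let $j_1<\dots<j_s$ be the support of $\xi$. Define $M_0=I$ and
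$$M_i=M_{i-1}+\frac{2^{n_i}}{\operatorname{tr}(M_{i-1}^{-1}K_{j_i})}K_{j_i},$$
where $n_i$ is the least nonnegative integer making the coefficient at least $\xi_{j_i}$. With $L_i=\sum_{l\le i}\xi_{j_l}K_{j_l}$ we have $M_i\succeq I+L_i$. In particular $\|f\|_{M_s}\le2$.

Consider the increment $\log\det M_i-\log\det M_{i-1}$. It is at most $1$ if $n_i=0$. If $n_i\ge1$, the coefficient is less than $2\xi_{j_i}$. Concavity and the monotonicity noted after (2.1) then bound the increment by $2(\Gamma(L_i)-\Gamma(L_{i-1}))$. Hence
$$\log\det M_s\le s+2\Gamma(K_\xi)\le42N.$$
By (2.1) the increment is also at least $n_i\log2$. It follows that $\sum_i(n_i+1)\le75N$, and there are at most $2^{75N}$ such sequences $(n_i)$.

With $r=\lfloor14N\rfloor$, the number of possible supports is at most $\binom{p+r}{r}\le e^{2\Psi(r)}$. The support and the sequence determine $M_s$. So $F(N)$ lies in a union of $e^{C\Psi(N)}$ ellipsoids $\{\|f\|_M\le2\}$, each with $M\succeq I$ and $\log\det M\le42N$.

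*Step 4: cover the ellipsoids.* Such an $M$ has $d\le61N$ eigenvalues above $2$. By comparison of volumes, the projection of its ellipsoid onto their eigenspace is covered by $6^de^{21N}$ unit balls. The complementary projection has radius at most $2\sqrt2$. Therefore $F(N)$ is covered by $e^{C_1\Psi(N)}$ balls of radius $3$, and it has a $6$-net $F_0\subset F(N)$ of at most that size.

Let $D=\{f-f':f,f'\in F(N),\ |f-f'|\le6\}$. Take $g=f-f'\in D$, and let $K$ be the sum of the matrices associated with $f$ and $f'$. Then $\operatorname{tr}S(K)\le\Gamma(K)\le2N$, and (2.2) gives $\|g\|_{S(K)}^2\le38$. So $\langle\varepsilon,g\rangle\le7(\varepsilon^\top S(K)\varepsilon)^{1/2}$. Proposition 1 now yields
$$\mathbb E\sup_{g\in D}\langle\varepsilon,g\rangle\le7\sqrt{10\Psi(2N)}\le32\sqrt{\Psi(N)}.\qquad\square$$

### 4.2. Log-determinants of half samples

A kernel chosen from the data might look simple on the sample and be complex elsewhere. The next result excludes this.

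Let $n=2m$, and index the coordinates by $(i,\pm)$ for $1\le i\le m$. For uniformly random $\sigma\in\{+,-\}^m$, let $K^\sigma$ be the principal submatrix of $K$ on the indices $(i,\sigma_i)$.

**Proposition 3.** *Suppose the diagonal entries of the $K_j$ are at most $2$, and let $b=1/(300\log p)$. For $t>0$, with probability at least $1-e^{-t}$,*
$$\Gamma(K_\theta)\le24\,\Gamma(K_\theta^\sigma)+2+\frac{2t}{\log p}\qquad\text{for all }\theta\text{ with }|\theta|_1\le b.$$

**Proof.** First fix $\eta$ with $|\eta|_1\le2b$. Write $K_\eta$ as the Gram matrix of vectors $u_l$, so that $|u_l|^2\le4b$. The value of $\Gamma$ on a set $T$ of indices is $\log\det(I+\sum_{l\in T}u_lu_l^\top)$.

Order the $2m$ indices, and let $d_l$ be the increase of this value when $l$ is added to all its predecessors. Then $0\le d_l\le4b$ and $\sum_ld_l=\Gamma(K_\eta)$. Adding $l$ to only some of its predecessors gives an increase of at least $d_l$. Hence $\Gamma(K_\eta^\sigma)\ge\sum_id_{(i,\sigma_i)}$. This is a sum of independent terms with mean $\Gamma(K_\eta)/2$, so the multiplicative Chernoff bound gives
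$$\operatorname{Prob}\{\Gamma(K_\eta^\sigma)<\Gamma(K_\eta)/4\}\le\exp\big(-\Gamma(K_\eta)/(64b)\big).\tag{4.2}$$

At most $p^s$ vectors $\eta$ can be reached from $0$ by $s$ elementary steps. Each has $\Gamma(K_\eta)\ge s\log2$, so the right side of (4.2) is at most $p^{-3s}$. Let $s_0=\lceil t/\log p\rceil$. Outside an event of probability at most $\sum_{s\ge s_0}p^{-2s}\le e^{-t}$, we have
$$\Gamma(K_\eta^\sigma)\ge\frac{s\log2}4\tag{4.3}$$
for every $\eta$ with $|\eta|_1\le2b$ that is reached in $s\ge s_0$ steps. Fix a $\sigma$ with this property.

Let $|\theta|_1\le b$ and $s=\lfloor\Gamma(K_\theta)/2\rfloor$. If $s<s_0$, then $\Gamma(K_\theta)<2s_0$ and the claim holds.

Otherwise take $s$ random elementary steps from $0$. At each step choose direction $j$ with probability $\theta_j\operatorname{tr}(M^{-1}K_j)/r$, where $r=\operatorname{tr}(M^{-1}K_\theta)$. By (2.1) and (4.1),
$$r\ge\Gamma(K_\eta+K_\theta)-\Gamma(K_\eta)\ge\Gamma(K_\theta)-s\ge s.$$
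The conditional mean of each increment of $\eta$ is $\theta/r\le\theta/s$. The final vector thus satisfies $\mathbb E\eta\le\theta$ coordinatewise. By Markov's inequality, $|\eta|_1\le2b$ with probability at least $1/2$. Monotonicity, concavity and (4.3) give
$$\Gamma(K_\theta^\sigma)\ge\mathbb E\,\Gamma(K_\eta^\sigma)\ge\frac{s\log2}8\ge\frac s{12}.$$
Since $\Gamma(K_\theta)<2s+2$, the claim follows. □

## 5. Sample error estimates and learning rates

We first draw learning rates from Theorem 1, and then prove Theorem 4.

### 5.1. Learning rates from one good kernel

**Corollary 1.** *Let $\Sigma$ be $p$-generated with $\log p\le m$, and assume (1.1). Suppose that one kernel $K\in\Sigma$ satisfies, for all $\lambda>0$,*
$$\inf_{f\in\mathcal H_K}\{\mathcal E(f)-\mathcal E(f_\rho^\phi)+\lambda\|f\|_K^2\}\le c\lambda^\beta,\qquad\Gamma_m(K,\lambda)\le c\lambda^{-s/2},$$
*where $0<\beta\le1$ and $0<s\le2$. Put $\delta=(\log p)/m$,*
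$$\gamma=\min\left\{\frac{2\beta}{\beta(4-2\tau+s\tau)+s(1-\beta)},\ \frac{\beta}{1-\beta+\beta\tau}\right\},\qquad a=\frac{\delta^{\gamma(1-\tau)}}{1+2c_\tau},$$
*with $1/0=\infty$. Then*
$$\mathbb E\,\mathcal E(\pi(f_{\mathbf z}))-\mathcal E(f_\rho^\phi)\le\tilde c\,\Big(\frac{\log p}m\Big)^\gamma,$$
*where $\tilde c$ depends only on $\phi,c,c_\tau,\beta,s,\tau$.*

**Proof.** In Theorem 1 take $\lambda=300\,\delta^{\gamma(1-\beta+\beta\tau)/\beta}$. The second entry in the definition of $\gamma$ ensures $\lambda\ge\lambda_0$. Since $a\lambda$ is of order $\delta^{\gamma/\beta}$, the infimum over $f$ is $O(\delta^\gamma)$. Also $(2ac_\tau)^{1/(1-\tau)}\le\delta^\gamma$. The remaining term is $O(\delta\lambda^{-s/2}/a)$, which is $O(\delta^\gamma)$ by the first entry. □

By (1.2), the condition on $\Gamma_m$ holds when $\mu_i=O(i^{-2/s})$ and $s<2$. The first entry of $\gamma$ is the exponent of [20, Theorem 5], without its $\varepsilon$. There the capacity exponent must be valid for the union of all the spaces; here it is needed for one of them. For the least-square loss the second entries also agree.

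**Example 1** (translation invariant kernels). Let $X$ lie in the unit ball of $\mathbb R^d$. Let $\Sigma$ consist of all kernels $\int\cos(\omega\cdot(x-x'))\,d\nu(\omega)$, where $\nu$ is a probability measure with $\int|\omega|^{1/2}d\nu\le m$.

Moving the mass outside the ball of radius $(16m^3)^2$ to the origin changes such a kernel by at most $1/(8m^2)$. Rounding the remaining frequencies to a $1/(16m^2)$-net changes it by at most the same amount. Hence $\Sigma$ is $p$-generated with $\log p\le Cd\log(2m)$.

Every fixed translation invariant kernel with $K(x,x)=1$ and a finite spectral moment of order $1/2$ belongs to $\Sigma$ for large $m$. For $\tau=1$, a single algorithm thus attains the rate of Corollary 1 for all these kernels at once, with $\log p$ of order $d\log m$.

### 5.2. Learning rates with Gaussian mixtures

**Example 2** (all covariances). Let $X\subset\mathbb R^d$. Let $\Sigma$ consist of all mixtures of the kernels $\exp(-(x-x')^\top Q(x-x'))$ with $Q\succeq0$.

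These base kernels are a fixed monotone function of an expression linear in $Q$. As functions of $(x,x')$ they have pseudo-dimension $v\le d(d+1)/2$ [16]. On any $n$ points, a class of $[0,1]$-valued functions with pseudo-dimension $v$ has a uniform $\epsilon$-net of size at most $(Cn/\epsilon)^v$ inside the class [2, Theorem 12.2]. Taking $n=1/\epsilon=4m^2$ shows that $\Sigma$ is $p$-generated with $\log p\le Cd^2\log(2m)$.

**Corollary 2.** *Let $X$ lie in the unit ball of $\mathbb R^d$. Use (1.3) with the least-square loss, $a=1/40$ and the family of Example 2. Suppose the regression function is*
$$f_\rho(x)=\sum_{l=1}^rg_l(B_lx),\qquad B_l\in\mathbb R^{k_l\times d},\quad\|B_l\|\le1,$$
*where $g_l$ belongs to the Hölder space $C^{s_l}(\mathbb R^{k_l})$. Then for every marginal $\rho_X$,*
$$\mathbb E\|\pi(f_{\mathbf z})-f_\rho\|_{L^2_{\rho_X}}^2\le\tilde c\sum_{l=1}^r\left(\frac{d^2\log^{k_l+2}(2m)}m\right)^{\frac{2s_l}{2s_l+k_l}},$$
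*where $\tilde c$ depends only on $r$ and the $k_l,s_l,g_l$.*

**Proof.** Let $G_h(u,u')=\exp(-|u-u'|^2/h^2)$ on the unit ball of $\mathbb R^k$, with $0<h\le1$. By [19, Lemma 4.3], each $g\in C^s(\mathbb R^k)$ is uniformly within $O(h^s)$ of a function with squared $\mathcal H_{G_h}$-norm $O(h^{-k})$.

For any $m$ points $\mathbf u$ in the ball we also have
$$\Gamma(G_h[\mathbf u])=O\big(h^{-k}\log^{k+1}(2m)\big).$$
To see this, split the ball into $O(h^{-k})$ cells of diameter at most $h$. On one cell, after translation and rescaling, the kernel is $e^{-|u|^2-|u'|^2}\sum_j(2u\cdot u')^j/j!$ with $|u|,|u'|\le1$. Truncating at degree $L=O(\log(2m))$ gives a matrix of rank at most $(L+1)^k$ and a positive semidefinite remainder of trace at most $1$. The cell contributes at most $(L+1)^k\log(1+m)+1$, and $\Gamma$ is subadditive over the cells.

Now take $K(x,x')=r^{-1}\sum_lG_{h_l}(B_lx,B_lx')$ and $\lambda=\lambda_0$. Let $f$ be the sum of the approximants composed with the $B_l$. Then $\|f\|_K^2=O(\sum_lh_l^{-k_l})$. Since $m\lambda_0\ge1$, subadditivity gives $\Gamma_m(K,\lambda_0)=O(\sum_lh_l^{-k_l}\log^{k_l+1}(2m))$. Theorem 1 bounds the error by a constant times
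$$\sum_l\Big(h_l^{2s_l}+h_l^{-k_l}\,\frac{d^2\log^{k_l+2}(2m)}m\Big).$$
Balance the two terms for each $l$. If this would require some $h_l>1$, the claim is trivial because the error is at most $4$. □

The algorithm is given none of $r,k_l,s_l,B_l$, and the components may be arbitrarily dependent. The exponents are the classical minimax ones, which neural networks are known to attain for compositional models [14]. For kernel learning with one linear map, Huang et al. [8] obtain exponents below $s/(s+k)$ for a $C^s$ kernel and point out the gap to $2s/(2s+k)$. Their estimator has no log-determinant penalty.

### 5.3. Proof of the sample error bound

We use two standard facts about Rademacher vectors [5, Theorems 11.6 and 6.10].

- If $D\subset\mathbb R^n$ is bounded and the $\psi_i$ are $1$-Lipschitz with $\psi_i(0)=0$, then $\mathbb E\sup_{g\in D}\sum_i\varepsilon_i\psi_i(g_i)\le\mathbb E\sup_{g\in D}\langle\varepsilon,g\rangle$.
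- If $Y:\mathbb R^n\to\mathbb R$ is convex and $L$-Lipschitz, then $Y(\varepsilon)\le\mathbb EY+2L\sqrt{2v}$ with probability at least $1-e^{-v}$.

The next proposition bounds an offset Rademacher process in the sense of [11].

**Proposition 4.** *In the setting of Section 2, let $h_1,\dots,h_n:\mathbb R\to\mathbb R$ be $1$-Lipschitz, and write $h(f)=(h_i(f_i))_{i=1}^n$. With probability at least $1-e^{-t}$,*
$$\langle\varepsilon,h(f)\rangle-|h(f)|^2\le C_2\big(\|f\|_{K_\theta}^2+\Psi(1+\Gamma(K_\theta))+t\big)\qquad\text{for all }\theta\in\mathbb R_+^p,\ f\in\mathbb R^n.$$

**Proof.** Fix $R,N\ge1$, and take $F_0$ and $D$ from Proposition 2. Write $f\in RF(N)$ as $f'+g$ with $f'\in RF_0$ and $g\in RD$. Then $|h(f)|^2\ge\frac12|h(f')|^2-36R^2$, and so
$$\langle\varepsilon,h(f)\rangle-|h(f)|^2\le\Big\{\langle\varepsilon,h(f')\rangle-\tfrac12|h(f')|^2\Big\}+36R^2+Y_{f'},$$
where $Y_{f'}=\sup_{g\in RD}\langle\varepsilon,h(f'+g)-h(f')\rangle$.

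The exponential of the term in braces has mean at most $1$. That term therefore exceeds $v$ with probability at most $e^{-v}$. The function $Y_{f'}$ is convex and $6R$-Lipschitz in $\varepsilon$. By the two facts above, it exceeds $32R\sqrt{\Psi(N)}+17R\sqrt v$ with probability at most $e^{-v}$.

Take $v=C_1\Psi(N)+R^2+N+t$ and a union bound over $f'$. Except with probability $2e^{-R^2-N-t}$, the process is at most $C(R^2+\Psi(N)+t)$ on $RF(N)$. The sum of these probabilities over all positive integers $R^2$ and $N$ is less than $e^{-t}$. Given $\theta$ and $f$ with finite norm, choose $R^2=1+\lfloor\|f\|_{K_\theta}^2\rfloor$ and $N=1+\lfloor\Gamma(K_\theta)\rfloor$. □

**Proof of Theorem 4.** The loss is Lipschitz on $[-1,1]$. After dividing it by a constant at least $1$, we may assume that $|\ell_f|\le1$ and that $\ell_f(z)$ is a $\frac12$-Lipschitz function of $f(x)$. This only changes $C_\phi$. The suprema below are measurable because $C(X)$ and $C(X\times X)$ are separable.

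*Step 1: symmetrization.* Put $h_f=\ell_f-\frac a2\ell_f^2$ and $\alpha=a/5$. Then $h_f(z)$ is $1$-Lipschitz in $f(x)$. Since $|h_f|\le\frac32|\ell_f|$, we also have $\frac a2\ell_f^2\ge\alpha h_f^2$.

Let $\mathbf z'$ be an independent copy of $\mathbf z$, with expectation $\mathbb E'$. Then
$$m\mathbb E\ell_f-\sum_i\ell_f(z_i)-ma\mathbb E\ell_f^2=\mathbb E'\sum_i\Big\{h_f(z_i')-h_f(z_i)-\tfrac a2\ell_f(z_i')^2-\tfrac a2\ell_f(z_i)^2\Big\}.$$
So $\alpha$ times the left side is at most $\mathbb E'T(f)$, where
$$T(f)=\sum_i\big\{\alpha h_f(z_i')-\alpha h_f(z_i)-\alpha^2h_f(z_i')^2-\alpha^2h_f(z_i)^2\big\}.$$
Define
$$U=\sup_{K\in\Sigma,\ \lambda\ge\lambda_0,\ f\in\mathcal H_K}\Big\{T(f)-2C_2\alpha^2m\lambda\|f\|_K^2-54C_2\Psi(1+\Gamma_{\mathbf x}(K,\lambda))\Big\}.$$
We shall prove that
$$\operatorname{Prob}\{U>12C_2t\}\le3e^{-t}\qquad\text{for all }t>0.\tag{5.1}$$

Realize the two samples as $z_i=z_{i,\sigma_i}$ and $z_i'=z_{i,-\sigma_i}$, with $2m$ independent points $z_{i,\pm}$ and independent signs $\sigma_i$. Condition on the points, and denote their inputs by $\bar{\mathbf x}$. Then $T=T_++T_-$, where
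$$T_\pm(f)=\sum_i\big\{\mp\sigma_i\alpha h_f(z_{i,\pm})-\alpha^2h_f(z_{i,\pm})^2\big\}.$$

*Step 2: passage to matrices.* Add $I/(2m)$ to each of the matrices in Definition 3, and call the results $K_1,\dots,K_p$. They do not depend on $\sigma$, and their diagonal entries are at most $2$.

An entrywise error of $1/(4m^2)$ has operator norm at most $1/(2m)$. Every $K\in\Sigma$ therefore has a convex combination $\hat K$ of the $K_j$ with
$$K[\bar{\mathbf x}]\preceq\hat K\preceq K[\bar{\mathbf x}]+I/m.$$
For $\lambda\ge\lambda_0$, write $\hat K/(m\lambda)=K_\theta$ with $|\theta|_1=1/(m\lambda)\le b$. If $\bar f$ is the vector of values of $f\in\mathcal H_K$ on $\bar{\mathbf x}$, then
$$\|\bar f\|_{K_\theta}^2\le m\lambda\|f\|_K^2,\qquad\Gamma(K_\theta^\sigma)\le\Gamma_{\mathbf x}(K,\lambda)+1.\tag{5.2}$$

*Step 3: the conditional estimates.* Apply Proposition 4 to $T_+$ and to $T_-$. In each case use the corresponding $m$ coordinates and the restriction of $\alpha\bar f$ to them. This is allowed because $\alpha h_f(z)$ is a $1$-Lipschitz function of $\alpha f(x)$. With probability at least $1-2e^{-t}$, all triples satisfy
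$$T(f)\le2C_2\big(\alpha^2m\lambda\|f\|_K^2+\Psi(1+\Gamma(K_\theta))+t\big).$$
By Proposition 3 and (5.2), with probability at least $1-e^{-t}$ they also satisfy
$$\Psi(1+\Gamma(K_\theta))\le\Psi\Big(24(1+\Gamma_{\mathbf x}(K,\lambda))+3+\frac{2t}{\log p}\Big)\le27\,\Psi(1+\Gamma_{\mathbf x}(K,\lambda))+5t.$$
Here we used subadditivity and $\Psi(1)=\log(e+p)\le\frac52\log p$. Together these two estimates give (5.1).

*Step 4: removal of the second sample.* Integrating (5.1) gives $\mathbb E\exp(U/(24C_2))\le4$. By Jensen's inequality, the same bound holds with $\mathbb E'U$ in place of $U$. Hence $\mathbb E'U\le24C_2(t+\log4)$ with confidence $1-e^{-t}$.

The penalties in $U$ do not involve $\mathbf z'$. On this event, Step 1 shows that all triples satisfy
$$\mathbb E\ell_f-\frac1m\sum_i\ell_f(z_i)-a\mathbb E\ell_f^2\le2C_2\alpha\lambda\|f\|_K^2+\frac{54C_2\Psi(1+\Gamma_{\mathbf x}(K,\lambda))+24C_2(t+\log4)}{\alpha m}.$$
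Since $\alpha=a/5$ and $\Psi(1+\Gamma_{\mathbf x})\ge1$, this is (3.1). □

## 6. Extensions and limitations

The proof of Theorem 4 uses only that the truncated loss is bounded and Lipschitz in $f(x)$. It therefore also applies to least-square, quantile and $\varepsilon$-insensitive regression with bounded outputs.

Sparsity can be exploited when it is present. Given $p$ base kernels, apply Theorem 4 to the convex hull of each subset of size $r$, with $t+r\log(2p)$ in place of $t$. A union bound shows that, for combinations of $r$ kernels, the term $\Psi_p(1+\Gamma_{\mathbf x})$ may be replaced by $\Gamma_{\mathbf x}+Cr\log p$.

The order of the threshold $\lambda_0$ in Theorem 4 cannot be lowered.

**Example 3.** Let $m\ge p\log p$ and $X=\{0,1,\dots,p\}$. Give mass $(\log p)/(4m)$ to each $j\ge1$, and let the labels be fair coin tosses. Use the least-square loss and the convex hull of the kernels $1_{\{j\}}\otimes1_{\{j\}}$, $j\ge1$.

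Each $j\ge1$ is absent from the sample with probability at least $p^{-1/2}$, and these events are negatively correlated. For fixed $r$, Chebyshev's inequality gives a set $J$ of $r$ absent points with probability tending to one as $p\to\infty$.

Let $f=1_J$, and let $K$ be the average of the $r$ corresponding kernels. Then $\ell_f$ vanishes on the sample, and
$$\Gamma_{\mathbf x}(K,\lambda)=0,\qquad\|f\|_K^2=r^2,\qquad\mathbb E\ell_f=\frac{r\log p}{4m},\qquad\mathbb E\ell_f^2=5\,\mathbb E\ell_f.$$
With $a=1/10$, $t=1$ and $\lambda=(\log p)/(r^2m)$, inequality (3.1) would give $r\le CC_\phi$. This is false for large $r$.

The threshold produces the second entry of $\gamma$ in Corollary 1. For the hinge loss with $\beta(3-2\tau)<1$, that entry is smaller than the corresponding entry $2\beta/(1+\beta)$ of [20]. We do not know whether another penalty removes this restriction. Finally, the outer problem in (1.3) is not convex, and we make no claim about solving it efficiently.

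## Appendix A

**Proof of Theorem 2.** We adapt the usual construction for sparse regression. Let $q=\max\{1,\lfloor p/N\rfloor\}$, and give $X=\{1,\dots,N\}\times\{\pm1\}^q$ the uniform distribution. For $x=(i',u)$ put $\psi_{ij}(x)=1_{\{i'=i\}}u_j$. These functions are orthogonal, with squared norm $1/N$.

If $p\ge N$, let $\Sigma$ be the convex hull of the $Nq\le p$ kernels $\psi_{ij}\otimes\psi_{ij}$. If $p<N$, let it consist of the single kernel $N^{-1}\sum_i\psi_{i1}\otimes\psi_{i1}$. Kernels may be repeated to make their number $p$.

Put $\delta^2=N\log(2q)/(2m)<1$. For $\omega=(s_i,j_i)_{i=1}^N$ with $s_i=\pm1$ and $1\le j_i\le q$, let $\rho_\omega$ have regression function
$$f_\omega=\delta\sum_is_i\psi_{ij_i}.$$
Take $K_\omega=N^{-1}\sum_i\psi_{ij_i}\otimes\psi_{ij_i}\in\Sigma$ and $\lambda=1/(28AN^2)\ge\lambda_0$. The integral operator of $K_\omega$ has $N$ nonzero eigenvalues, all equal to $N^{-2}$. So (1.2) proves (a). Moreover $\|f_\omega\|_{K_\omega}^2=N^2\delta^2$, whence
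$$A\lambda\|f_\omega\|_{K_\omega}^2=\delta^2/28.\tag{A.1}$$

Draw $\omega$ uniformly. On the block $\{i\}\times\{\pm1\}^q$, decode $\hat f$ to the nearest of the $2q$ functions $\pm\delta\psi_{ij}$. Their squared distances from one another are at least $2\delta^2/N$. A decoding error thus costs at least $\delta^2/(2N)$ in squared error on this block.

Fix the parameters of the other blocks. Let $P_0$ be the law of the sample when the labels in block $i$ are fair coin tosses. Let $L_v$ be the likelihood ratio of alternative $v$ with respect to $P_0$. Then
$$\mathbb E_0L_v^2=(1+\delta^2/N)^m\le(2q)^{1/2}.$$
By the Cauchy–Schwarz inequality, the decoder $\hat v$ is correct with probability
$$\frac1{2q}\sum_v\mathbb E_0\big[L_v1_{\{\hat v=v\}}\big]\le\frac1{2q}\Big(\sum_v\mathbb E_0L_v^2\Big)^{1/2}\le(2q)^{-1/4}<\frac67.$$
Summing over the blocks, some $\omega$ satisfies $\mathbb E\|\hat f-f_\omega\|_{L^2_{\rho_X}}^2\ge\delta^2/14$.

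Finally, $\Psi(N)\le N\log(e+q+1)\le3N\log(2q)$, so $\delta^2/28\ge\Psi(N)/(168m)$. Together with (A.1), this proves (b). □
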